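\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{Combinatorial Funding Games:\\ a Nearly Tight Bound for\\ Universally Truthful Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study the allocation of $m$ distinct items, without money, to selfish players with arbitrary monotone valuations. The supplier has two means of verification. It first conducts an interview of $B$ bits, in which all answers are honest. It then collects unverified reports of any length, allocates the items, and audits each player's exact value for every subset of the items that player received.

We show that for $B\le 2^{m^{o(1)}}$ every universally truthful randomized mechanism has approximation ratio at least $m^{1/2-o(1)}$ for the social welfare, regardless of its running time. The best previous lower bound was $5/4$, in a model with weaker verification. A known greedy mechanism matches our bound up to a factor $m^{o(1)}$. The hard valuations have exponentially many desirable bundles, but they are independent, their distributions are public, and all their nonzero values lie in $[1,1+\epsilon]$. With probability at least $1-\epsilon$ all $n$ players can be served together, yet a universally truthful mechanism serves at most $1+\epsilon$ of them in expectation.
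\end{abstract}

\section{Introduction}

A supplier who can charge payments can allocate resources optimally among selfish players, provided that computation and communication are free. A supplier who cannot charge payments needs some other way to discourage exaggeration. Bar-Noy, Gai, Johnson, Krishnamachari and Rabanca \cite{Funding} proposed verification for this purpose. In their Funding Game, each player asks for some identical items and proves a lower bound on its value for them. For concave valuations, a greedy rule has Price of Anarchy 2, and $k$ rounds of requests by myopic players reduce this to $1+1/k$. They ask whether efficient mechanisms of this kind exist for general valuations and for bundles of distinct items.

For bundles, Fotakis, Krysta and Ventre \cite{FKV} gave a universally truthful $O(\sqrt m)$-approximation, which only checks that winners have not overstated their values. That ratio is essentially the best possible in polynomial time. However, the only obstacle known to come from {\em incentives} was a lower bound of $5/4$. It therefore remained possible that verification could replace money at the loss of a constant factor.

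We show that, for universally truthful mechanisms, the loss is $m^{1/2-o(1)}$. This remains so when the supplier combines many rounds of verified requests with a complete audit of what the winners receive.

\subsection{Motivation}

A funding agency has two opportunities to check an applicant. Before the award it can examine a proposal, and perhaps a long series of answers to follow-up questions. After the award it can observe what the applicant does with the resources. Both interpretations of verification appear in \cite{Funding}.

We give the agency a strong form of each. Before the award it may put any questions to the applicants, adaptively, and the answers are always honest. Only their total length is bounded. After the award it learns everything about an applicant's value for the items received, so understatements are detected along with overstatements. In between, the applicants may submit their entire valuations.

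An applicant can now lie only about bundles that it does not receive, and only in ways consistent with its interview. For example, it can conceal that an inferior bundle would be acceptable, in the hope of obtaining a slightly better one. Our result says that such lies can prevent almost all sharing of the items.

\subsection{Related work}

Following \cite{Funding}, we arrange earlier work by how much is verified and how much is revealed.

\paragraph{No verification, full revelation.}
On unrestricted preferences, truthfulness without money leads to dictatorship \cite{Gibbard,Satterthwaite}. Procaccia and Tennenholtz \cite{PT} proposed studying approximation on restricted domains. Dughmi and Ghosh \cite{DG} did so for assignment problems in which a player's private information is its set of acceptable options.

\paragraph{Partial verification, full revelation.}
Nisan and Ronen \cite{NR} introduced mechanisms that observe the execution of the chosen outcome. Krysta and Ventre \cite{KV} studied combinatorial auctions in which a player cannot overbid on the bundle it wins.

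The work closest to ours is \cite{FKV}, which removes money from that model. Besides the $O(\sqrt m)$ bound, it gives a deterministic $(d+1)$-approximation when desirable bundles have at most $d$ items. Its lower bounds for unrestricted mechanisms are 2 in the deterministic case, $5/4$ for universal truthfulness, and $1.09$ for truthfulness in expectation. Bounds that grow with $d$ or $m$ are proved there only for deterministic priority algorithms, and a general lower bound in terms of $m$ is left open. We know of no later published improvement. Other forms of verification that substitute for money are studied in \cite{CKF,FTZ}.

\paragraph{Full verification, partial revelation.}
If players are honest but their messages are short, the question is one of communication complexity. Nisan \cite{Nisan} showed that a ratio of $m^{1/2-\epsilon}$ requires exponential communication. This limits what our interview can achieve alone. It says nothing about a mechanism that also receives the full valuations.

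\paragraph{Full verification, full revelation.}
Here the supplier simply selects an optimal allocation. Since we do not limit running time or the length of reports, our lower bound is entirely due to the part of the reports that goes unverified.

\paragraph{Techniques that we use.}
Our instance needs many partitions of the items whose parts cannot be mixed. Such families appear in \cite{GKV,Nisan,AA}. Fotakis, Platanos and Tolias \cite{FPT} recently constructed nearly optimal ones, and used them to prove a nearly tight lower bound for matroid intersection prophet inequalities. Lemma~\ref{lem:plans} is a result of that kind. We prove it in the form we need and claim no novelty for it. Letting each part be desirable independently, with small probability, follows the prophet inequality instance of \cite{KW}.

The analysis of incentives uses three standard tools: the cut-and-paste argument of \cite{BJKS}, the density-restoring partition of \cite{GPW}, and the spread lemma of \cite{ALWZ,FKNP}.

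\subsection{Contributions}

Our main result (Theorem~\ref{thm:main}) is a product distribution of valuations for $n$ players and
\[
m\le n^2\cdot 2^{O(\sqrt{\log n})}\cdot\log\frac{B+2}{\epsilon}
\]
items. With probability at least $1-\epsilon$, all players can be served together. Every universally truthful mechanism with a $B$-bit interview and an audit serves at most $1+\epsilon$ players in expectation.

This nearly determines the best ratio of such mechanisms in three parameters (Corollary~\ref{cor:ratio}). The upper bounds below need no interview, and the first two are from \cite{FKV}.

\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
parameter & upper bound & our lower bound & interview length\\
\hline
$m$ items & $O(\sqrt m)$ & $m^{1/2-o(1)}$ & $B\le 2^{m^{o(1)}}$\\
bundle size $d$ & $d+1$ & $d^{1-o(1)}$ & $B\le 2^{d^{o(1)}}$\\
$n$ players, $m\to\infty$ & $n$ & $n-o(1)$ & $B\le 2^{o(m)}$\\
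\hline
\end{tabular}
\end{center}

The bounds apply in particular to the model of \cite{FKV}, and to ex post equilibria of multiple-round Funding Games that are followed by unlimited unverified communication (Lemma~\ref{lem:revelation}). The hard valuations have exponentially many desirable bundles. We make no claim about truthfulness in expectation, or about Nash and Bayesian Nash equilibria.

The main step is a statement about pairs (Lemma~\ref{lem:pair}): on our distribution, a truthful mechanism almost never serves two given players at once.

\section{Preliminaries}

There are $n$ players and a set $U$ of $m$ items. Player $i$ has a monotone valuation $v_i:2^U\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$, taken from a public set $V_i$. A valuation has {\em bundle size $d$} if every set has a subset of the same value with at most $d$ items. An allocation is a tuple $A=(A_1,\dots,A_n)$ of disjoint sets of items. Its social welfare is $\sum_i v_i(A_i)$, and $OPT(\mathbf v)$ denotes the largest possible welfare. Player $i$ is {\em served} if $v_i(A_i)>0$. We write $[N]=\{1,\dots,N\}$, and $\log$ has base 2.

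A deterministic {\em mechanism with a $B$-bit interview} has two parts. The interview is a deterministic communication protocol in which the players write at most $B$ bits on a public blackboard. We denote its transcript on profile $\mathbf v$ by $\tau(\mathbf v)$. The allocation rule is an arbitrary map $\mathbf v\mapsto A(\mathbf v)$. There are no payments. We use only one property of the interview: its transcripts partition $V_1\times\dots\times V_n$ into at most $2^B$ product sets.

\begin{definition}\label{def:truthful}
At profile $\mathbf v$, a report $w_i\in V_i$ is {\em undetected} if
\begin{enumerate}
\item[(i)] it agrees with the interview: $\tau(w_i,\mathbf v_{-i})=\tau(\mathbf v)$; and
\item[(ii)] it passes the audit: $w_i(S)=v_i(S)$ for all $S\subseteq A_i(w_i,\mathbf v_{-i})$.
\end{enumerate}
The mechanism is {\em truthful} if $v_i(A_i(\mathbf v))\ge v_i(A_i(w_i,\mathbf v_{-i}))$ for all $\mathbf v$, all $i$, and all undetected $w_i$. A {\em universally truthful} mechanism is a probability distribution over deterministic truthful mechanisms.
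\end{definition}

A mechanism has ratio $\rho$ if its expected welfare is at least $OPT(\mathbf v)/\rho$ on every profile.

In the model of \cite{FKV} there is no interview, and a report escapes detection whenever it does not overstate the value of the awarded bundle. More lies are available there, so a mechanism that is truthful in that model also satisfies Definition~\ref{def:truthful} with $B=0$.

The definition also covers indirect mechanisms. In an {\em extended Funding Game}, the players first make public requests, in any number of rounds, using at most $B$ bits in total. Every request, whether granted or not, is checked against the valuation of the player who makes it. The players then exchange unverified messages of any length. The final allocation is a function of all requests and messages. Each player then faces an audit, which may depend on the entire play and on that player's values for subsets of its own bundle. Pure strategies $s_i(v_i)$ form an {\em ex post equilibrium} if, on every profile, all checks and audits are passed, and no player gains from a deviation that passes its checks and its audit.

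\begin{lemma}\label{lem:revelation}
An ex post equilibrium of an extended Funding Game induces a truthful mechanism with a $B$-bit interview and the same allocations.
\end{lemma}
\begin{proof}
Let $\tau(\mathbf v)$ be the sequence of equilibrium requests and $A(\mathbf v)$ the equilibrium allocation. Suppose $w_i$ is undetected at $\mathbf v$, and let player $i$ deviate to $s_i(w_i)$. By (i), it makes the same requests as in equilibrium, so they pass the checks. By (ii), its audit has the same result as if its valuation were $w_i$, so it passes the audit. The deviation is therefore unprofitable. \qed
\end{proof}

\section{Greedy mechanisms}

We first recall the upper bounds against which our result should be measured. Let $G_d$ be the mechanism that considers all pairs $(i,S)$ with $|S|\le d$ and $v_i(S)>0$ in decreasing order of $v_i(S)$, breaking ties in a fixed order. It grants a pair if $i$ is not yet served and all items of $S$ are free. Let $G_{\rm all}$ give all items to the player with the largest $v_i(U)$, again with fixed tie-breaking.

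\begin{theorem}[\cite{FKV}]\label{thm:greedy}
The mechanisms $G_d$ and $G_{\rm all}$ are truthful without an interview. The first has ratio $d+1$ for bundle size $d$, and the second has ratio $n$. A fair lottery between $G_{\lfloor\sqrt m\rfloor}$ and $G_{\rm all}$ has ratio $O(\sqrt m)$ for all monotone valuations.
\end{theorem}
\begin{proof}
Suppose that in $G_d$ player $i$ obtains $S\ne\emptyset$ by an undetected report. The pair $(i,S)$ has the same position among the other players' pairs under the true report. If $i$ is served before this pair is reached, it gets value at least $v_i(S)$. Otherwise the same pairs have been granted in both runs, and $i$ gets $S$. The same reasoning applies to $G_{\rm all}$.

Charge each optimal bundle of positive value and size at most $d$ to a granted pair, of at least the same value, that shares its player or one of its items. Each granted pair is charged at most $d+1$ times. The welfare of $G_{\rm all}$ is at least the value of any single optimal bundle. There are at most $n$ optimal bundles, and at most $\sqrt m$ of them have more than $\sqrt m$ items. The three bounds follow. \qed
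\end{proof}

If all values are 0 or 1, much more is possible. Choose an optimal allocation with fixed tie-breaking, as is done for matchings in \cite{DG}. Suppose an unserved player becomes served by an undetected report. This report does not lower the reported welfare of the old allocation, and it leaves that of the new allocation unchanged. The old allocation would then still be preferred to the new one, a contradiction. So the optimum is truthful. The next section shows that the ratio jumps from 1 to nearly $n$ once the nonzero values may vary in $[1,1+\epsilon]$.

\section{Arbitrary mechanisms}\label{sec:main}

In this section we construct the hard instance and derive the main theorem from a lemma about two players. The instance has a public list of allocations, called {\em plans}. Players can be served together only if they follow the same plan.

\begin{lemma}[cf.\ \cite{FPT}]\label{lem:plans}
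Let $n\ge2$, $b\ge1$ and $N=2^b$. For some $q\le(n+b)\,2^{O(\sqrt{\log n})}$, there are partitions $(S_1(o),\dots,S_n(o))$, $o\in[N]$, of a set of $nq$ items into parts of size $q$, such that
\begin{equation}\label{eq:cross}
S_i(o)\cap S_j(o')\neq\emptyset\qquad\text{whenever } i\ne j \text{ and } o\ne o'.
\end{equation}
\end{lemma}
\begin{proof}
As in \cite{AA}, it suffices to find vectors $c_o\in\mathbb Z_n^q$ such that, for $o\ne o'$, every residue occurs as a coordinate of $c_o-c_{o'}$. Indeed, take the items to be $[q]\times\mathbb Z_n$, and let $S_i(o)=\{(z,c_o(z)+i):z\in[q]\}$. A coordinate with $c_o(z)-c_{o'}(z)=j-i$ gives (\ref{eq:cross}).

We use lattice points on a sphere, as in Behrend's construction \cite{Behrend}. Let $D=\lceil\sqrt{\log n}\rceil+2$, $R=\lceil(Dn)^{1/(D-2)}\rceil$ and $Q=\{0,\dots,R-1\}^D$. Squared norms take at most $DR^2$ values on $Q$. Since $R^{D-2}/D\ge n$, there are distinct points $p_a\in Q$, $a\in\mathbb Z_n$, of equal norm. For $f:Q\to\{0,1\}$, extended by zero outside $Q$, define
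\[
g_f(z)=\sum_{a\in\mathbb Z_n}a\,f(z-p_a)\in\mathbb Z_n,\qquad z\in Q+Q .
\]
Fix $f\ne f'$ and $a\in\mathbb Z_n$. Among the chosen points, $\langle p_a,\cdot\rangle$ is maximized only at $p_a$. Perturb it to a linear function $\varphi$ that keeps this property and is injective on $Q$. Let $y$ maximize $\varphi$ on the support of $f-f'$, and let $z=y+p_a$. For $a'\ne a$ we have $\varphi(z-p_{a'})>\varphi(y)$, so $f$ and $f'$ agree at $z-p_{a'}$. Hence $g_f(z)-g_{f'}(z)=\pm a$.

Thus the $2^{R^D}$ vectors $(g_f,-g_f)$ have the required property. So do all concatenations of $\lceil b/R^D\rceil$ of them. There are at least $N$ such concatenations, and their length is at most $2^{D+1}(b+R^D)$. Finally,
$R^D\le2^D(Dn)^{1+2/(D-2)}=n\,2^{O(\sqrt{\log n})}$. \qed
\end{proof}

Fix $\epsilon\in(0,1)$ and a positive integer $r$, and put
\[
\delta=2^{-r},\qquad b=(n+1)r,\qquad N=2^b,\qquad \pi=\delta/N,\qquad K=B+2b .
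\]
Take the $N$ plans of Lemma~\ref{lem:plans}. The {\em type} of player $i$ is a function $X_i:[N]\to\{0,1,\dots,N\}$. We call $X_i(o)$ the player's {\em level} for plan $o$, and say that the player {\em likes} $o$ if $X_i(o)>0$. All the $X_i(o)$ are independent, and
\[
\Pr[X_i(o)=x]=\pi\qquad\text{for each } x\in[N].
\]
So each plan is liked with probability $\delta$. The valuation of player $i$ is
\[
v_i(S)=\max\{\,1+\epsilon X_i(o)/N \;:\; X_i(o)>0,\ S_i(o)\subseteq S\,\},
\]
with $\max\emptyset=0$. By (\ref{eq:cross}) the sets $S_i(o)$, $o\in[N]$, are distinct, and they have equal size. Different types therefore give different valuations, and we identify the two.

Suppose that an allocation serves two players $i$ and $j$. By (\ref{eq:cross}), exactly one plan $o$ has $S_i(o)\subseteq A_i$, and it is also the only plan with $S_j(o)\subseteq A_j$. We then say that both are {\em served at} $o$. Both like $o$, and the restriction of $v_i$ to subsets of $A_i$ depends only on $X_i(o)$.

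\begin{lemma}\label{lem:pair}
For every deterministic truthful mechanism with a $B$-bit interview, and all players $i\ne j$,
\[
\Pr[\,i\text{ and }j\text{ are both served}\,]=O(K^2\sqrt\delta),
\]
where the implied constant is absolute.
\end{lemma}

We prove this lemma in Section~\ref{sec:pair}.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $B\ge0$ and $\epsilon\in(0,1)$. For some
\[
q\le n\cdot2^{O(\sqrt{\log n})}\cdot\log\frac{B+2}{\epsilon}
\]
there is a finitely supported product distribution of valuations for $n$ players on $nq$ items, with bundle size $q$ and values in $\{0\}\cup[1,1+\epsilon]$, such that:
\begin{enumerate}
\item with probability at least $1-\epsilon$, some allocation serves all $n$ players;
\item every universally truthful mechanism with a $B$-bit interview serves at most $1+\epsilon$ players in expectation.
\end{enumerate}
The mechanism may depend on the distribution, and needs to be truthful only on its support.
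\end{theorem}
\begin{proof}
Use the distribution above. The probability that no plan is liked by everyone is $(1-\delta^n)^N\le e^{-1/\delta}\le\delta$.

The number $Z$ of served players satisfies $Z\le1+\binom Z2$. By Lemma~\ref{lem:pair}, every deterministic truthful mechanism has $\mathbb E[Z]\le1+O(n^2K^22^{-r/2})$. The same bound holds for a distribution over such mechanisms.

Since $K\le3n(B+2)r$, some $r=O(\log(n(B+2)/\epsilon))$ makes both error terms at most $\epsilon$. Lemma~\ref{lem:plans} with $b=(n+1)r$ now gives the bound on $q$. \qed
\end{proof}

\begin{corollary}\label{cor:ratio}
The ratio of a universally truthful mechanism with a $B$-bit interview is at least:
\begin{enumerate}
\item $\sqrt{m/\log(B+2)}\cdot2^{-O(\sqrt{\log m})}$, for monotone valuations on $m\ge2$ items and at least $\sqrt m$ players;
\item $(d/\log(B+2))\cdot2^{-O(\sqrt{\log d})}$, for bundle size $d\ge2$, at least $d$ players and at least $d^2$ items;
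\item $n-o(1)$, for a fixed number $n$ of players with monotone valuations, as $m\to\infty$ with $\log(B+2)=o(m)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives a ratio of at least $n(1-\epsilon)/(1+\epsilon)^2$. Its proof is unaffected by adding worthless items, or players whose valuation is zero. Let $c$ be the constant in its exponent.

For the first two claims take $\epsilon=1/4$ and, respectively,
\[
n=\left\lfloor\Bigl(\frac{m}{2^{c\sqrt{\log m}}\log(4B+8)}\Bigr)^{1/2}\right\rfloor,
\qquad
n=\left\lfloor\frac{d}{2^{c\sqrt{\log d}}\log(4B+8)}\right\rfloor .
\]
If this gives $n<2$, the claim holds because every ratio is at least 1. For the third claim, note that for every fixed $\epsilon$ the instance fits in $m$ items once $m$ is large. \qed
\end{proof}

\section{Evaluating a pair of players}\label{sec:pair}

In this section we prove Lemma~\ref{lem:pair}. Call the two players 1 and 2, denote their types by $X$ and $Y$, and fix the types of all others. The interview partitions the pairs $(X,Y)$ into at most $2^B$ {\em rectangles}, that is, sets of the form $\cX\times\cY$. We may assume that $K^2\sqrt\delta$ is below a sufficiently small absolute constant, since otherwise there is nothing to prove. Note that $b\ge3r$ and $K\ge6$.

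An {\em atom} is a pair $(o,x)\in[N]^2$ of a plan and a positive level. We regard a type $X$ as the set of atoms $(o,X(o))$ with $X(o)>0$. A given set $\sigma$ of atoms is contained in $X$ with probability at most $\pi^{|\sigma|}$.

The proof has three steps. First we refine the rectangles into cells in which the types still look random. Next we show that, within a cell, the mechanism cannot often be willing to serve both players at each of two plans that they rank in opposite orders. Finally we show that this leaves too few opportunities to serve both.

\subsection{What the interview reveals}

A rectangle {\em certifies} plan $o$ if both players like $o$ at every pair in the rectangle. The following is an application of the method of \cite{BJKS}.

\begin{lemma}\label{lem:certify}
In any partition of the pairs $(X,Y)$ into $h$ rectangles, those that certify some plan have total probability at most $4\delta\ln h$.
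\end{lemma}
\begin{proof}
Let $T$ be the rectangle containing $(X,Y)$, and let $P$ be its distribution. Fix a plan $o$. Let $Z_o\in\{0,1\}^2$ record which of the players like $o$, and let $P_{\alpha\beta}$ be the distribution of $T$ given $Z_o=(\alpha,\beta)$.

Write $H^2(P',P'')=\sum_t\bigl(\sqrt{P'(t)}-\sqrt{P''(t)}\bigr)^2$. We measure information in nats, so that $H^2(P',P'')\le\KL(P'\|P'')$. For every rectangle $t$, independence of $X$ and $Y$ gives $P_{00}(t)P_{11}(t)=P_{01}(t)P_{10}(t)$. Hence $H^2(P_{11},P_{00})=H^2(P_{10},P_{01})$.

The rectangles that certify $o$ have probability zero unless $Z_o=(1,1)$. Therefore
\begin{align*}
\Pr[T\text{ certifies }o]
&\le\delta^2H^2(P_{11},P_{00})=\delta^2H^2(P_{10},P_{01})\\
&\le2\delta^2\bigl(\KL(P_{10}\|P)+\KL(P_{01}\|P)\bigr)\\
&\le\frac{2\delta^2}{\delta(1-\delta)}\,I(T;Z_o)\le4\delta\,I(T;Z_o).
\end{align*}
The $Z_o$ are independent, so $\sum_oI(T;Z_o)\le I(T;Z_1,\dots,Z_N)\le\ln h$. \qed
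\end{proof}

\begin{definition}
A set $\cX$ of types is {\em regular with core $\sigma$} if all its members contain the set of atoms $\sigma$, if $|\sigma|\le K$ and $\Pr[\cX]\ge2^{-K^2}$, and if
\begin{equation}\label{eq:regular}
\Pr[\,\sigma'\subseteq X\mid X\in\cX\,]\le(2\pi)^{|\sigma'|}
\end{equation}
for every set of atoms $\sigma'$ disjoint from $\sigma$. A {\em cell} is a rectangle $\cX\times\cY$ on which the transcript is constant, whose sides are regular, and whose two cores have no plan in common.
\end{definition}

\begin{lemma}\label{lem:cells}
There are disjoint cells of total probability $1-O(K^2\delta)$.
\end{lemma}
\begin{proof}
Let $s=B+r\le K$. We partition each side of each interview rectangle greedily, as in \cite{GPW}. While the remaining set $\cR$ has probability at least $2^{-s}$, choose an inclusion-maximal set of atoms $\sigma$ with
\[
\Pr[\,\sigma\subseteq X\mid X\in\cR\,]\ge(2\pi)^{|\sigma|},
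\]
and remove the part $\{X\in\cR:\sigma\subseteq X\}$. Such a $\sigma$ exists because the empty set satisfies the inequality.

Maximality gives (\ref{eq:regular}) for this part. Its probability is at least $2^{-s}(2\pi)^{|\sigma|}$ and at most $\pi^{|\sigma|}$, so $|\sigma|\le s$. Its probability is thus at least $2^{-s}\pi^s=2^{-s(1+r+b)}\ge2^{-K^2}$, and the part is regular.

Each side is divided into at most $2^{K^2}$ regular parts and a remainder of probability less than $2^{-s}$. Taking products gives a partition of all pairs into at most $2^B(2^{K^2}+1)^2\le2^{4K^2}$ rectangles. Those with a remainder as a side have total probability at most $2\cdot2^B2^{-s}=2\delta$. Those whose cores share a plan certify that plan, so they have total probability $O(K^2\delta)$ by Lemma~\ref{lem:certify}. All other rectangles are cells. \qed
\end{proof}

\subsection{What truthfulness requires}

Fix a cell $\cX\times\cY$. Conditioned on the cell, $X$ and $Y$ are still independent. Let $C_1$ and $C_2$ be the disjoint sets of plans that occur in its two cores.

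A {\em deal} is a triple $e=(o,x,y)$ with $o\notin C_1\cup C_2$ and $x,y\in[N]$. The mechanism {\em makes} this deal at $(X,Y)$ if it serves both players at $o$, and $X(o)=x$ and $Y(o)=y$. Define
\begin{align*}
\cX_e&=\{X\in\cX: e\text{ is made at }(X,Y)\text{ for some }Y\in\cY\},\\
\cY_e&=\{Y\in\cY: e\text{ is made at }(X,Y)\text{ for some }X\in\cX\}.
\end{align*}
The next lemma is our only use of truthfulness.

\begin{lemma}\label{lem:entitled}
Let $e=(o,x,y)$ be a deal and let $(X,Y)\in\cX\times\cY$. If $Y\in\cY_e$ and $X(o)=x$, then player 1 gets value at least $1+\epsilon x/N$ at $(X,Y)$. If $X\in\cX_e$ and $Y(o)=y$, then player 2 gets value at least $1+\epsilon y/N$.
\end{lemma}
\begin{proof}
For the first claim, choose $X'\in\cX$ such that $e$ is made at $(X',Y)$. Reporting $X'$ leaves the transcript unchanged. The bundle that it wins contains $S_1(o)$, and contains no other set $S_1(o')$ because player 2 is also served. Since $X(o)=X'(o)$, the report passes the audit. It is therefore undetected, and it brings value $1+\epsilon x/N$. The second claim is symmetric. \qed
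\end{proof}

By (\ref{eq:regular}), both $\Pr[\cX_e\mid\cX]$ and $\Pr[\cY_e\mid\cY]$ are at most $2\pi$. Call $e$ {\em heavy} if both are at least $\sqrt\delta\,\pi$, and {\em light} otherwise.

\begin{lemma}\label{lem:light}
Conditioned on the cell, a light deal is made with probability $O(K^2\sqrt\delta)$.
\end{lemma}
\begin{proof}
By symmetry, it is enough to consider deals with $\Pr[\cY_e\mid\cY]<\sqrt\delta\,\pi$. Fix $X\in\cX$, and list all deals $e=(o,x,y)$ with $X\in\cX_e$ in decreasing order of $y$. Any deal made at $(X,Y)$ with $Y\in\cY$ is on this list. Each listed deal has $x=X(o)$, so their atoms $(o,y)$ are distinct, and at most $N$ of them have the same $y$.

Let $\ell=2K^2/\pi$, which is an integer larger than $N$. The deals under consideration that are among the first $2\ell$ contribute probability at most $2\ell\sqrt\delta\,\pi=4K^2\sqrt\delta$.

If a later deal is made, then each of the first $\ell$ deals has a strictly larger $y$. By Lemma~\ref{lem:entitled}, $Y$ contains none of their $\ell$ atoms $(o,y)$. Atoms of the same plan are mutually exclusive and different plans are independent, so this event has unconditional probability at most $\exp(-\ell\pi)$. Conditioned on $\cY$, its probability is at most $2^{K^2}\exp(-2K^2)\le\delta$. \qed
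\end{proof}

We say that a heavy deal $e=(o,x,y)$ {\em blocks} the atom $(o',x')$ for player 1 if $o'=o$ or
\begin{equation}\label{eq:block}
\Pr[\,X(o')=x'\mid X\in\cX_e\,]<\pi/4 .
\end{equation}
Blocking for player 2 is defined in the same way using $\cY_e$. Let $L=13K^2/\pi$.

\begin{lemma}\label{lem:block}
A heavy deal blocks at most $L$ atoms for each player.
\end{lemma}
\begin{proof}
We have $\Pr[\cX_e]\ge2^{-K^2}\sqrt\delta\,\pi\ge2^{-2K^2}$. Let $Z$ be the set of atoms that satisfy (\ref{eq:block}), and suppose that $\lambda=\pi|Z|$ is positive. Conditioned on $\cX_e$, the mean of $|X\cap Z|$ is less than $\lambda/4$, so $|X\cap Z|<\lambda/2$ with probability at least $1/2$. Without conditioning, $|X\cap Z|$ is a sum of independent indicators, one for each plan, with mean $\lambda$. The Chernoff bound gives
\[
2^{-2K^2-1}\le\Pr[\,|X\cap Z|<\lambda/2\,]\le\exp(-\lambda/8).
\]
Hence $\lambda\le12K^2$. The atoms of plan $o$ add only $N\le1/\pi$ more. \qed
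\end{proof}

We now need the spread lemma of Alweiss, Lovett, Wu and Zhang \cite{ALWZ}, as sharpened by Frankston, Kahn, Narayanan and Park \cite{FKNP}. See \cite{MNSZ} for a formulation in terms of distributions. We use the following special case.

\begin{lemma}[Spread lemma]\label{lem:spread}
There is an absolute constant $c_0$ with the following property. Let $N\ge2$, and let $F$ be a random subset of $[N]$ with $\Pr[I\subseteq F]\le(c_0\log N)^{-|I|}$ for all $I\subseteq[N]$. Then, with probability greater than $1/2$, a uniformly random subset of $[N]$ contains a set from the support of $F$.
\end{lemma}

\begin{lemma}\label{lem:conflict}
Let $e=(o,x,y)$ and $e'=(o',x',y')$ be heavy deals with $x>x'$ and $y<y'$. Then $e'$ blocks $(o,x)$ for player 1, or $e$ blocks $(o',y')$ for player 2.
\end{lemma}
\begin{proof}
Suppose not. Then $o\ne o'$. Let
\[
\cX^*=\{X\in\cX_{e'}:X(o)=x\},\qquad\cY^*=\{Y\in\cY_e:Y(o')=y'\}.
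\]
Both $\Pr[\cX^*\mid\cX]$ and $\Pr[\cY^*\mid\cY]$ are at least $\sqrt\delta\,\pi^2/4$.

Consider any $(X,Y)\in\cX^*\times\cY^*$. By Lemma~\ref{lem:entitled}, both players are served, at a plan where player 1 has level at least $x$ and player 2 has level at least $y'$. This plan is not $o$, because $Y(o)=y<y'$. It is not $o'$, because $X(o')=x'<x$. So the players like a common plan other than $o$ and $o'$. We obtain a contradiction by finding a pair in $\cX^*\times\cY^*$ with no such plan.

Let $F_1(X)$ be the set of plans outside $C_1\cup\{o,o'\}$ that $X$ likes, and let $I$ be a nonempty set of plans outside $C_1\cup\{o,o'\}$. If $X\in\cX^*$ and $I\subseteq F_1(X)$, then $X$ contains $(o,x)$, $(o',x')$ and one atom of each plan in $I$. None of these atoms is in the core. By (\ref{eq:regular}),
\[
\Pr[\,I\subseteq F_1(X)\mid\cX^*\,]
\le\frac{N^{|I|}(2\pi)^{|I|+2}}{\sqrt\delta\,\pi^2/4}
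=\frac{16}{\sqrt\delta}\,(2\delta)^{|I|}
\le(32\sqrt\delta)^{|I|}.
\]
In particular, $F_1(X)$ meets $C_2$ with conditional probability at most $32K\sqrt\delta\le1/2$. Condition also on $F_1(X)\cap C_2=\emptyset$. The probability of $I\subseteq F_1(X)$ is then at most $(64\sqrt\delta)^{|I|}$. Since $\log N\le K$ and $K^2\sqrt\delta$ is small, Lemma~\ref{lem:spread} applies. The same holds for the set $F_2(Y)$ of plans outside $C_2\cup\{o,o'\}$ that $Y$ likes, conditioned on $\cY^*$ and on $F_2(Y)\cap C_1=\emptyset$.

Let $W$ be a uniformly random subset of $[N]$. Its complement is also uniform. With positive probability, therefore, there are both an $X\in\cX^*$ with $F_1(X)\subseteq W\setminus C_2$ and a $Y\in\cY^*$ with $F_2(Y)\subseteq[N]\setminus(W\cup C_1)$. As $C_1\cap C_2=\emptyset$, the only plans liked by both $X$ and $Y$ are $o$ and $o'$. \qed
\end{proof}

\subsection{Counting the heavy deals}

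Place each deal $(o,x,y)$ at the point $(x,y)$ of the grid $[N]^2$. Lemma~\ref{lem:conflict} forces most heavy deals to lie near an increasing path in this grid, and the next lemma turns this into a count.

\begin{lemma}\label{lem:count}
There are at most $6bLN+2N^2$ heavy deals.
\end{lemma}
\begin{proof}
A {\em box} is a product $I\times J$ of nonempty intervals of levels. Fix a box and let $z=L(|I|+|J|)$. Suppose $E$ and $E'$ are sets of heavy deals in the box, such that every deal in $E$ has a larger $x$ and a smaller $y$ than every deal in $E'$. An atom of player 1 belongs to at most $|J|$ deals in the box, and an atom of player 2 to at most $|I|$. Lemmas~\ref{lem:block} and~\ref{lem:conflict} give
\[
|E|\,|E'|\le|E'|\,L\,|J|+|E|\,L\,|I|,
\]
and hence
\begin{equation}\label{eq:min}
\min(|E|,|E'|)\le z .
\end{equation}

If $|I|$ is even, we split the box as follows. Let $I^-$ and $I^+$ be the lower and upper halves of $I$. Let $y_0$ be the smallest element of $J$ for which $I^+\times J_{\le y_0}$ contains more than $z$ heavy deals. If there is none, let $y_0=\max J$. By this choice, $I^+\times J_{<y_0}$ contains at most $z$ heavy deals. So does $I^-\times J_{>y_0}$, either by (\ref{eq:min}) or because it is empty. We discard these two regions and keep the boxes
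\[
I^-\times J_{\le y_0}\qquad\text{and}\qquad I^+\times J_{\ge y_0}.
\]
Their widths add up to $|I|$, and their heights to $|J|+1$.

Start from $[N]^2$ and split all boxes $b$ times. After $t\le b$ steps, the total width is $N$ and the total height is $N+2^t-1\le2N$. Each step therefore discards at most $2L\cdot3N$ heavy deals. At the end all boxes have width 1, so they cover at most $2N$ grid points. Each grid point carries at most $N$ deals. \qed
\end{proof}

\noindent{\em Proof of Lemma~\ref{lem:pair}.}
Condition on a cell. If both players are served, then either they are served at a plan in $C_1\cup C_2$ or a deal is made.

In the first case, player 2 likes a plan in $C_1$ or player 1 likes a plan in $C_2$. By (\ref{eq:regular}), this has probability at most $2K\cdot2\delta$. Light deals contribute $O(K^2\sqrt\delta)$ by Lemma~\ref{lem:light}. A given deal $e$ is made only on $\cX_e\times\cY_e$, which has conditional probability at most $4\pi^2$. By Lemma~\ref{lem:count}, heavy deals contribute at most
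\[
4\pi^2(6bLN+2N^2)=312\,bK^2\delta+8\delta^2=O(K^3\delta).
\]
Since $K\sqrt\delta\le1$, the total is $O(K^2\sqrt\delta)$. By Lemma~\ref{lem:cells}, pairs outside the cells add $O(K^2\delta)$. Averaging over the types of the other players completes the proof. \qed

\section{Discussion}

For arbitrary monotone valuations, an honest interview of length $2^{m^{o(1)}}$ and a complete audit of the awarded items improve on the greedy approximation ratio by at most a factor $m^{o(1)}$, as long as the mechanism must be universally truthful. With payments, the same instances can be solved optimally by the VCG mechanism without any verification.

Three questions remain. First, our proof needs the interview to precede the full reports. Some restriction of this sort is necessary, since otherwise the single question ``is your report true?'' would detect every lie. We do not know what happens if the supplier may check lower bounds on unawarded bundles that it selects after reading all the reports.

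Second, for $B=0$ and constant $\epsilon$, each of our players has a public list of $2^{O(n\log n)}$ bundles that it may want. For players with lists of $k$ bundles this gives a lower bound of $\Omega(\log k/\log\log k)$, while the upper bound of \cite{FKV} in terms of $k$ alone is $k$.

Third, the factor $2^{O(\sqrt{\log m})}$ between our bounds comes from Lemma~\ref{lem:plans}. The analysis of incentives needs only $\log N=O(n\log(n(B+2)))$ for constant $\epsilon$, so a smaller construction of plans would narrow the gap directly.

\end{document}
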